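# WHEN DECISIONS DETER: OPTIMAL PERFORMATIVE REGRET FROM UNLABELED BEHAVIOR

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A platform that screens behavior wants the cheapest rule under which abuse does not pay. It knows neither the policies available to strategic users, nor their payoffs, nor how they learn. We show that it can still attain the performative optimum, and we determine the minimax regret. The users' adaptation is constrained only by a bound $R$ on their regret against a safe outside option. For a rule class of VC dimension $d$, the regret from unlabeled traffic alone is $\Theta(d^{1/5}T^{4/5}+R^{1/3}T^{2/3})$. A benign reference improves it to $\Theta(d^{1/4}T^{3/4}+\sqrt{RT})$, and labels improve it to $\Theta(d^{1/3}T^{2/3}+\sqrt{RT})$. The second rate holds for every class whose dimension exceeds an absolute constant. The first holds for every such finite class once $T$ is large, and the third when $d\gtrsim\log T$. In contrast, a platform that sees only aggregate responses can need exponentially many rounds, even with labels and a reference.

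## 1 INTRODUCTION

Screening rules change the behavior that they screen. When a lender verifies more applications of one kind, dishonest applicants submit another kind or stop applying. When a game platform removes experts from its novice pool, the remaining experts learn to look like novices. Performative prediction evaluates a rule on the distribution it induces, and calls the best rule under this criterion *performatively optimal* (Perdomo et al., 2020).

Anonymous (2027) models the induced distribution as the product of latent, adaptive policies. In that framework, a platform compares behavior windows with reference policies and routes suspicious users away. Its loss is bounded by a surrogate benchmark $U^\star$, a platform-regret term $Q_T/T$, and the users' regret. Three questions remain open.

- Can the platform learn? The term $Q_T$ depends on hidden payoffs and is bounded only under additional hypotheses.
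- Can it compete with the best rule deployed on its own, rather than with a surrogate?
- How much is behavioral evidence worth? Its advantage over aggregate signals is shown by simulation.

We answer these questions when routing is costly enough that the optimal rule deters abuse. The difficulty is that deterrence removes the examples from which the platform would learn. Moreover, without a trusted reference, users can corrupt the platform's idea of normal behavior.

**Contributions.**

1. **Performative optimality from traffic alone.** We give a controller that needs no labels, reference policies, payoffs, or response model. It works against every adaptation process with sublinear regret against the safe option, however many policies the users have.

2. **Minimax rates for three kinds of evidence.** We prove matching upper and lower bounds, without logarithmic factors. Theorem 4 gives the conditions.

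| Platform observes | Minimax performative regret |
|---|---|
| unlabeled traffic | $d^{1/5}T^{4/5}+R^{1/3}T^{2/3}$ |
| traffic and a benign reference | $d^{1/4}T^{3/4}+\sqrt{RT}$ |
| traffic, a reference, and labels | $d^{1/3}T^{2/3}+\sqrt{RT}$ |

3. **An exponential advantage over aggregate feedback.** On a class of $K+2$ rules, unlabeled windows give small average regret after $O(\log K)$ rounds. Labeled routing outcomes require $\Omega(\sqrt K)$ rounds.

## 2 RELATED WORK

The closest work lies in performative prediction and the steering of learning agents. Jagadeesan et al. (2022) bound performative regret for a fixed Lipschitz response map, with an exponent that worsens with dimension. Farina & Perdomo (2026) allow general responses but obtain stability rather than optimality. Ebrahimi & Franceschetti (2026) learn deterring audit rates on $m$ channels against best responders, with regret about $T^{(m+1)/(m+2)}$.

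Against learning agents with known utilities, losses of order $\sqrt{RT}$ are familiar (Zhang et al., 2024; Lin & Chen, 2025). For unknown utilities, Zhang et al. (2025) steer $O(\sqrt T)$-regret agents at cumulative cost $\mathrm{poly}(M)T^{3/4}$, where $M$ is the number of action profiles. Their objectives are more general than ours, but their principal observes each agent's actions and pays for them separately. For deterrence, we obtain $d^{1/4}T^{3/4}$ against such agents, with hidden actions, anonymous samples, and no dependence on $M$. We also prove that this is optimal. Appendix A credits the techniques we use.

## 3 PRELIMINARIES

### 3.1 BEHAVIOR, ROUTING, AND DETERRENCE

**Windows and rules.** Behavior windows lie in a measurable space $\mathcal X$, and benign windows have law $P$. A *rule* $\varphi:\mathcal X\to[0,1]$ gives the probability of routing each window. We write $\mu\varphi=\int\varphi\,d\mu$. The symbol $\varnothing$ denotes no submission, with $\varphi(\varnothing)=0$.

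The benchmark class $\mathcal F$ is a countable class of $\{0,1\}$-valued rules that contains both constants and has VC dimension $d$. Its convex hull $\mathrm{conv}\,\mathcal F$ consists of randomizations over these rules. Thresholds on a reference-policy score are one example. The platform may deploy any rule.

**Latent modes.** An active *mode* is a pair $(\mu,a)$: the window law of an executable policy, and its benefit. Routing carries penalty $1$, so the mode's loss under $\varphi$ is $\mu\varphi-a$. Strategic users share a hidden menu $\mathcal M$, the convex hull of an arbitrary finite set of modes. They also have a safe mode with zero loss. We assume $a\le1/2$ throughout. A rule *deters* if $\mu\varphi\ge a$ for all $(\mu,a)\in\mathcal M$.

**The performative optimum.** The performative risk of $\varphi$ is $P\varphi$ plus the harmful exposure of a best response. Exposure is $1-\mu\varphi$ for an active mode and $0$ for the safe mode, which wins ties.

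If $\varphi$ does not deter, a best response has $\mu\varphi<1/2$, so the risk exceeds $1/2$. The constant rule $1/2$ deters. Hence the optimal performative risk over $\mathrm{conv}\,\mathcal F$ is
$$L^\star=\inf\{Pf:\ f\in\mathrm{conv}\,\mathcal F\text{ deters}\}.\tag{1}$$

### 3.2 INTERACTION PROTOCOL, FEEDBACK, AND REGRET

**Interaction protocol.** In round $t$, the platform announces $\varphi_t$. The users know the instance and see this rule and the whole history. They choose an activity level $q_t\in[0,1]$ and a mode $(\mu_t,a_t)\in\mathcal M$. One arrival is then drawn:
$$z_t\sim\tfrac12P+\tfrac{q_t}2\mu_t+\tfrac{1-q_t}2\delta_\varnothing.\tag{2}$$
The governance loss and the users' loss are
$$L_t=P\varphi_t+q_t(1-\mu_t\varphi_t),\qquad \ell_t=q_t(\mu_t\varphi_t-a_t).$$
These are the losses of Anonymous (2027), specialized to equal population shares, equal error costs, and a shared menu.

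**Assumption 1 (Regret against the safe mode).** *For every $t\le T$, $\mathbb E\sum_{s\le t}\ell_s\le R$.*

Best responders satisfy this with $R=0$. Learners with external regret at most $R$ also satisfy it. Users may collude, plan ahead, and poison the platform's data.

**Definition 1 (Performative regret).** $\mathrm{Reg}_T=\mathbb E\sum_{t\le T}L_t-TL^\star$.

**Feedback.** The platform knows $\mathcal F$, $T$, and $R$. We compare four kinds of feedback.

- *Traffic:* it sees only the arrivals $z_t$.
- *Reference:* it also knows $P$. Our controller only needs to sample from $P$.
- *Labels:* it also learns whether each arrival was benign or strategic.
- *Aggregate:* it knows $P$ and sees each arrival's origin and routing decision, but not its window.

Let $V_{\rm tra}$, $V_{\rm ref}$, and $V_{\rm lab}$ be the minimax regrets in the first three cases. The maximum is over instances $(P,\mathcal M)$ and users satisfying Assumption 1. We take $d\le T$ and $0\le R\le T$. The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide absolute constants.

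## 4 METHODS

We first convert performative regret into regret in a linear game that does not involve the users' payoffs (Theorem 1). We then solve that game under each kind of feedback (Theorem 2) and prove matching lower bounds (Theorem 3). Proofs are in Appendix B.

### 4.1 LEARNING TO DETER WITHOUT KNOWING PAYOFFS

The controller routes everyone for $n$ rounds. Afterwards it adds a small margin to a learned rule $\psi_t$:
$$\varphi_t=1\quad(t\le n),\qquad \varphi_t=\delta+(1-\delta)\psi_t\quad(t>n),\qquad \delta=\frac2{c+2},\quad c\ge1.\tag{3}$$
If $\psi_t$ routes the users' actual behavior as often as a deterring rule would, the margin makes continued activity expensive.

**Theorem 1 (Regret conversion).** *Let $g_t(\psi)=c\,q_t\mu_t\psi-P\psi$. Under Assumption 1 and (3), we have $\mathbb E\sum_{t\le n}q_t\le2R$. Moreover, for every deterring $f$,*
$$\mathbb E\sum_{t\le T}L_t-T\,Pf\le n+\frac{2T}c+3cR+\mathbb E\sum_{t>n}[g_t(f)-g_t(\psi_t)].\tag{4}$$

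Benefits do not appear in $g_t$. By (2), it can be estimated without labels:
$$g_t(\psi)=2c\,\mathbb E_t\psi(z_t)-(c+1)P\psi,\tag{5}$$
where $\mathbb E_t$ conditions on everything before the draw of $z_t$.

The first claim of the theorem lets the platform estimate $P$ as well. While everyone is routed, strategic users can afford few submissions, so the traffic is nearly benign. The platform thus obtains its reference from the response to its own decisions.

**Theorem 2 (Upper bounds).** *For every $\mathcal F$,*
$$V_{\rm lab}\lesssim d^{1/3}T^{2/3}+\sqrt{RT},\qquad V_{\rm ref}\lesssim d^{1/4}T^{3/4}+\sqrt{RT}.$$
*Both controllers make two calls to empirical risk minimization over $\mathcal F$ per decision. For finite $\mathcal F$,*
$$V_{\rm tra}\lesssim d^{1/5}T^{4/5}+R^{1/3}T^{2/3}+(\log|\mathcal F|)^{1/4}T^{3/4}.$$

The last bound extends to score thresholds and halfspaces with the same exponents in $T$ and $R$ (Appendix B.2). The method also applies to the full model of Anonymous (2027), with heterogeneous interacting users who need not be deterrable. There it replaces $Q_T/T$ by $O(\sqrt{d/T})$ (Appendix B.8).

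### 4.2 THE VALUE OF A REFERENCE AND OF LABELS

A margin $\gamma$ costs the platform about $\gamma$ per round. To cause comparable harm, users must attack at rate $\gamma$ and absorb the margin on each attack. They therefore need a hidden advantage worth $\gamma^2$ per round.

With labels, using that advantage reveals about $\gamma^3$ nats per round. When it is diluted in benign traffic, it reveals $\gamma^4$. Without a reference, it can be made to cancel a feature of $P$. It is then visible only under harsh screening, which the platform can afford in a $\gamma$ fraction of rounds, leaving $\gamma^5$. The platform needs about $d$ nats. The next theorem makes this accounting rigorous.

**Theorem 3 (Lower bounds).** *There is an absolute constant $d_0$ such that every class with $d\ge d_0$ satisfies*
$$V_{\rm tra}\gtrsim d^{1/5}T^{4/5}+R^{1/3}T^{2/3},\qquad V_{\rm ref}\gtrsim d^{1/4}T^{3/4}+\sqrt{RT},\qquad V_{\rm lab}\gtrsim\sqrt{RT}.$$
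*If also $d\ge130\log T$, then $V_{\rm lab}\gtrsim d^{1/3}T^{2/3}$. In that case, all three $d$-terms are forced by users with $\ell_t\le0$ in every round.*

The hard users mix only two active modes. They satisfy Assumption 1 pathwise and against every controller. Combining Theorems 2 and 3 gives the main result.

**Theorem 4 (Minimax performative regret).** *Let $d_0\le d\le T$ and $0\le R\le T$. Then*
$$\begin{aligned}
V_{\rm tra}&\asymp d^{1/5}T^{4/5}+R^{1/3}T^{2/3}&&\text{if }\log|\mathcal F|\le d^{4/5}T^{1/5},\\
V_{\rm ref}&\asymp d^{1/4}T^{3/4}+\sqrt{RT}&&\text{always},\\
V_{\rm lab}&\asymp d^{1/3}T^{2/3}+\sqrt{RT}&&\text{if }d\ge130\log T.
\end{aligned}$$

For a fixed finite class with $d\ge d_0$ and ordinary learners with $R\asymp\sqrt T$, Theorems 2 and 3 give rates $T^{5/6}$, $T^{3/4}$, and $T^{3/4}$. A benign reference then improves the exponent, and labels bring no further improvement. None of the controllers uses a reference for harmful behavior.

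### 4.3 BEHAVIORAL EVIDENCE VERSUS AGGREGATE FEEDBACK

A window can be scored under every candidate rule, whereas a routing outcome describes only the deployed one.

**Theorem 5 (Aggregate feedback).** *For every $K$ there is a class with $|\mathcal F|=K+2$ on which every aggregate-feedback controller has worst-case regret at least $T/16$ whenever $T\le\sqrt K/9$, even for $R=0$.*

On this class $d\le\log_2(K+2)$. For $R=0$, Theorem 2 therefore gives average regret $\epsilon$ from unlabeled traffic after $O(\epsilon^{-5}\log K)$ rounds.

## 5 CONCLUSIONS

A platform can learn the cheapest deterrent without identifying the policies it deters. Unlabeled windows suffice, a benign reference and labels each give a polynomial improvement, and aggregate responses can be exponentially less useful.

**Limitations and outlook.** Benign users do not adapt, and the controllers know $T$ and a bound on $R$. When users have different menus, tolerating a rare type may be cheaper than deterring everyone, and Appendix B.8 then competes only with the surrogate $U$. We do not settle the traffic rate for arbitrary infinite VC classes, or the labeled rate when $d\ll\log T$ and $R$ is small. Faster rates may be possible against narrower user classes, such as exact best responders with a fixed menu.

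## A ADDITIONAL RELATED WORK

**Incentives.** The routing model and the comparison with the safe mode come from Anonymous (2027). Restricting strategic behavior to one class follows Dong et al. (2018). Paying a margin to control a no-regret agent is standard (Deng et al., 2019). Zhang et al. (2025) observed that a principal can run online learning against an agent's payoff without knowing its additive private part, and Theorem 1 uses this idea. They also identify accumulated negative regret as an obstacle, which Appendix B.6 exploits.

**Learning tools.** Lemma 1 is a random-playout argument in the tradition of Cover (1965), Rakhlin et al. (2012), and Haghtalab et al. (2022). We use it as a tool and do not count it as a contribution. Inequality (9) is the mutual-information bound of Russo & Zou (2016). Hiding a distributional feature by contamination goes back to Huber (1964).

**Adversarial injections.** Knowledge of the clean distribution also changes the rates in supervised prediction with abstention (Goel et al., 2023; Edelman & Goel, 2026). Montasser (2026) builds brackets from contaminated samples, as we do at the end of Appendix B.2. Those adversaries have no payoffs and cannot be deterred.

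## B THEORETICAL ANALYSIS

Besides basic information inequalities, we use two standard facts.

- **(VC)** For any $j$ points $w_i$ and independent uniform signs $\epsilon_i$, $\mathbb E\sup_{f\in\mathcal F}|\sum_i\epsilon_if(w_i)|\lesssim\sqrt{dj}$ (Vershynin, 2018, §8.3).
- **(Hedge)** With $K$ experts and gains in $[-G,G]$, exponential weights has regret $\lesssim G\sqrt{T\log K}$ on every sequence (Freund & Schapire, 1997).

### B.1 FROM USER REGRET TO PERFORMATIVE REGRET

*Proof of Theorem 1. Step 1: the first $n$ rounds.* Here $L_t=1$ and $\ell_t=q_t(1-a_t)\ge q_t/2\ge0$. Assumption 1 gives $\mathbb E\sum_{t\le n}q_t\le2R$ and $\mathbb E\sum_{t>n}\ell_t\le R$.

*Step 2: the remaining rounds.* Since $a_t\le1/2$ and $a_t\le\mu_tf$,
$$\mu_t\varphi_t-a_t=\delta(1-a_t)+(1-\delta)(\mu_t\psi_t-a_t)\ge\delta/2+(1-\delta)\mu_t(\psi_t-f).$$
Multiplying by $2q_t/\delta=(c+2)q_t$ gives $q_t\le(c+2)\ell_t+c\,q_t\mu_t(f-\psi_t)$. Also $L_t\le\delta+P\psi_t+q_t$. Therefore
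$$L_t-Pf\le\delta+(c+2)\ell_t+g_t(f)-g_t(\psi_t).$$
Sum over $t>n$ and use Step 1, $\delta\le2/c$, and $c+2\le3c$. □

The gains are linear in $f$. By (1), it remains to bound the last term of (4) for each fixed $f\in\mathcal F$.

### B.2 LEARNING FROM TRAFFIC ALONE

*Step 1: estimate the benign law.* Let $\widehat Pf=\frac2n\sum_{t\le n}f(z_t)$ and $\Delta=\sup_{f\in\mathcal F}|\widehat Pf-Pf|$. Replacing strategic arrivals by $\varnothing$ gives an i.i.d. sample from $(P+\delta_\varnothing)/2$. The expected number of replaced arrivals is $\frac12\mathbb E\sum_{t\le n}q_t\le R$. Symmetrization and (VC) give
$$\mathbb E\Delta\lesssim\sqrt{d/n}+R/n.$$

*Step 2: learn the rule.* For $t>n$, let $\psi_t\in\mathrm{conv}\,\mathcal F$ be the Hedge mixture for the observable gains
$$\widehat g_t(f)=2cf(z_t)-(c+1)\widehat Pf\in[-4c,2c].$$
By (5), $|\mathbb E_t\widehat g_t(\psi)-g_t(\psi)|\le2c\Delta$ for every $\psi\in\mathrm{conv}\,\mathcal F$. The last term of (4) is thus $\lesssim c\sqrt{T\log|\mathcal F|}+cT\,\mathbb E\Delta$. Since $R\le TR/n$,
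$$\mathrm{Reg}_T\lesssim n+T/c+cT\zeta,\qquad \zeta=\sqrt{d/n}+R/n+\sqrt{\log|\mathcal F|/T}.$$

*Step 3: choose the parameters.* If $\zeta\le1$, take $c=\zeta^{-1/2}$. Otherwise use $\mathrm{Reg}_T\le2T$. In both cases,
$$\mathrm{Reg}_T\lesssim n+T(d/n)^{1/4}+T(R/n)^{1/2}+(\log|\mathcal F|)^{1/4}T^{3/4}.$$
Taking $n=\lceil\max\{d^{1/5}T^{4/5},R^{1/3}T^{2/3}\}\rceil\le T$ proves the traffic bound of Theorem 2. □

**Infinite classes.** Let $\mathcal G\supseteq\mathcal F$ be a VC class. Suppose that after round $n$ one can select a finite $\mathcal G'\subseteq\mathcal G$ in which each $f\in\mathcal F$ has a majorant $f'\ge f$ agreeing with $f$ on $z_1,\dots,z_n$. Then $\widehat g_t(f')\ge\widehat g_t(f)$. Running Hedge on $\mathcal G'$ gives the same bound, with $\mathrm{VC}(\mathcal G)$ in place of $d$ and a bound on $\log|\mathcal G'|$ in place of $\log|\mathcal F|$.

For a threshold $\{e\ge\theta\}$ on a fixed score $e$, use $\{e>s\}$, where $s$ is the largest observed score below $\theta$, or $-\infty$ if there is none. Then $|\mathcal G'|\le n+2$. Halfspaces in $\mathbb R^m$ admit, under any law, $(m/\epsilon)^{O(m)}$ brackets of mass at most $\epsilon$, made of unions and intersections of at most $m+2$ halfspaces (Braverman et al., 2021; see Montasser, 2026). Apply this to the empirical law with $\epsilon=1/(2n)$.

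### B.3 LEARNING WITH A REFERENCE

**Lemma 1 (Random playout).** *Let $Q=\theta P+(1-\theta)\delta_\varnothing$ with $\theta\in(0,1]$. There are rules $\psi_t$, depending only on $Q$ and $z_1,\dots,z_{t-1}$, such that for every sequence and every $f\in\mathcal F$,*
$$\sum_t[f(z_t)-Qf]-\sum_t[\psi_t(z_t)-Q\psi_t]\lesssim\sqrt{\theta dT}.$$

*Proof.* Let $Y_s,Y'_s$ be independent draws from $Q$. Expectations in this proof are over these draws. Define
$$S_t(f)=\sum_{s<t}f(z_s)+\sum_{t<s\le T}f(Y_s)-\sum_{s\le T}f(Y'_s),$$
$$\psi_t(w)=\mathbb E\Big[\max_f\big(S_t(f)+f(w)\big)-\max_fS_t(f)\Big].$$
The bracketed difference lies in $\{0,1\}$ and vanishes at $w=\varnothing$. Hence $\psi_t$ is a rule. It is implemented by fresh private draws and two empirical risk minimizations. Put
$$\Phi_t=\mathbb E\max_f\Big[\sum_{s\le t}f(z_s)+\sum_{t<s\le T}f(Y_s)-\sum_{s\le T}f(Y'_s)\Big].$$
Then $\psi_t(z_t)-Q\psi_t=\Phi_t-\Phi_{t-1}$, and these differences telescope. By Jensen's inequality, $\Phi_T\ge\sum_t[f(z_t)-Qf]$. By symmetrization and (VC), $\Phi_0\lesssim\mathbb E\sqrt{dJ}\le\sqrt{\theta dT}$, where $J$ counts the $Y_s\neq\varnothing$. □

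*Remaining bounds of Theorem 2.* Take $n=0$.

With a reference, set $\theta=(c+1)/(2c)$. By (5), $g_t(\psi)=2c[\mathbb E_t\psi(z_t)-Q\psi]$. Lemma 1 and (4) give
$$\mathrm{Reg}_T\lesssim T/c+c(R+\sqrt{dT}).$$
Choose $c^2=\max\{1,T/(R+\sqrt{dT})\}$.

With labels, let $z'_t=z_t$ if the arrival is strategic, and $z'_t=\varnothing$ otherwise. For $\theta=1/(2c)$ we have $g_t(\psi)=2c[\mathbb E_t\psi(z'_t)-Q\psi]$. Applying Lemma 1 to $(z'_t)$ gives
$$\mathrm{Reg}_T\lesssim T/c+cR+\sqrt{cdT}.$$
Choose $c=\min\{(T/d)^{1/3},(T/R)^{1/2}\}$. □

### B.4 A FAMILY OF HARD INSTANCES

We do not optimize constants. Let $d_0=2^{15}$, $k=\lfloor d/2\rfloor$, and $\alpha=2^{-14}$, so that $\alpha k\ge1$. Index $2k$ shattered points by $(j,s)\in[k]\times\{\pm1\}$. Draw $\sigma\in\{\pm1\}^k$ uniformly and define
$$U_\gamma(j,s)=\frac{1+\gamma s\sigma_j}{2k},\qquad \gamma\in[-1,1].$$
The instance is
$$P=U_{-\eta},\qquad \mathcal M=\{(U_\gamma,(1+\gamma)/4):0\le\gamma\le1\},$$
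where $0\le\eta\le1/2$. Whenever the platform knows $P$, we take $\eta=0$, so that $P$ reveals nothing about $\sigma$.

Some $f_\sigma\in\mathcal F$ equals $\mathbf 1\{s=\sigma_j\}$ on these points. The rule $f_\sigma/2$ deters, so $L^\star\le(1-\eta)/4$. Set
$$e_t=L_t-(1-\eta)/4,\qquad \mathcal E=\mathbb E\sum_{t\le T}e_t,$$
where the expectation includes $\sigma$. Some $\sigma$ has regret at least $\mathcal E$. Let $H_t$ consist of the platform's random seed and its observations through round $t$.

**Two statistics of a rule.** Define
$$x_t=U_0\varphi_t-\tfrac14,\qquad \kappa_t=\kappa(\varphi_t),\qquad \kappa(\varphi)=\frac1{2k}\sum_{j,s}s\sigma_j\varphi(j,s).$$
Then $U_\gamma\varphi_t=\frac14+x_t+\gamma\kappa_t$ and $|\kappa_t|\le\min\{\frac12,\frac14+x_t\}$. Note that $x_t$ is a function of $H_{t-1}$ alone.

**User actions.** The action $(q,m)$, with $0\le m\le q\le1$, means activity $q$ in mode $U_{m/q}$. It gives
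$$\ell_t=qx_t+m(\kappa_t-\tfrac14),\qquad \Pr\{z_t=(j,s)\}=\frac{1+q+(m-\eta)s\sigma_j}{4k}.\tag{6}$$
To *play $m$* means to take $(1,m)$ if $x_t<0$, and $(m,m)$ otherwise. Writing $x^+=\max\{x,0\}$, playing $m$ gives
$$\ell_t\le m(x_t^++\kappa_t-\tfrac14)\le2mx_t^+.\tag{7}$$
Users play $0$ in every round for which no other action is specified.

**Excess loss.** Since $\kappa_t\le\frac14+x_t$, we have $e_t\ge(1-\eta)x_t+q_t(1-\mu_t\varphi_t)$. Every strategy below uses $q_t=1$ when $x_t<0$. In that case $\mu_t\varphi_t\le2(\frac14+x_t)<\frac12$. Consequently
$$e_t\ge\tfrac14\quad(x_t<0),\qquad e_t\ge\tfrac12x_t+q_t(1-\mu_t\varphi_t)\quad(x_t\ge0).\tag{8}$$
In particular, $e_t\ge x_t^+/2\ge0$ in every round.

**Correlation requires information.** For a fixed rule, Hoeffding's lemma gives $\mathbb E_\sigma e^{\lambda\kappa(\varphi)}\le e^{\lambda^2/(8k)}$. Hence $\Pr\{\kappa(\varphi)>1/8\}\le e^{-k/32}$. For a random rule, the Donsker–Varadhan inequality gives
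$$\mathbb E\kappa(\varphi)\le\inf_{\lambda>0}\Big[\frac{I(\sigma;\varphi)}\lambda+\frac\lambda{8k}\Big]=\sqrt{\frac{I(\sigma;\varphi)}{2k}}.\tag{9}$$
This is at most $1/128$ when $I(\sigma;\varphi)\le2\alpha k$.

### B.5 USERS WHO NEVER LOSE

Assume $d\ge130\log T$, so that $k\ge64\log T$. Let $r=3$ for labels, $r=4$ for a reference, and $r=5$ for traffic. Set $\gamma=(k/(256T))^{1/r}\le1/2$. Take $\eta=0$ when $r\le4$, and $\eta=\gamma^2$ when $r=5$.

*Step 1: the strategy.* Consider the following script.

- If $0\le x_t\le\gamma/8$, take $(\gamma,\gamma^2)$.
- For any other $x_t\le1/8$, play $\eta$.
- If $x_t>1/8$, play $0$.

Let $\tau$ be the first round with $\kappa_\tau>1/8$. Users follow the script before $\tau$ and play $0$ from $\tau$ onward. By (6) and (7), $\ell_t\le0$ always.

Before $\tau$, (8) gives $e_t\ge\gamma/16$. In the first case of the script, this uses $\mu_t\varphi_t\le a_t\le1/2$. Rounds with $x_t>1/8$ have $e_t\ge1/16$. Let $T'$ be the $\lceil\gamma T\rceil$-th such round, or $T$ if there are fewer. On the event $\{\tau>T'\}$, it follows that $\sum_te_t\ge\gamma T/16$.

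*Step 2: the information revealed.* The probability of $\{\tau\le T'\}$ is unchanged if users follow the script forever. Let $\mathbf P$ be the law of $(\sigma,H_{T'})$ in that process. Let $\mathbf Q$ be its law when the script determines $q_t$ in the same way, but all windows are drawn from $U_0$. Under $\mathbf Q$, the history is independent of $\sigma$.

We bound each round's conditional KL divergence by its $\chi^2$ divergence.

- With labels, the laws differ only on a strategic arrival in the first case of the script. This has probability $\gamma/2$, and $\chi^2(U_\gamma\|U_0)=\gamma^2$. The divergence is at most $\gamma^3/2$.
- With a reference, (6) bounds the divergence by $(m-\eta)^2/2\le\gamma^4/2$.
- With traffic alone, the same bound holds, and $m=\eta$ unless $x_t>1/8$. At most $\lceil\gamma T\rceil\le2\gamma T$ rounds contribute.

In every case, the chain rule gives $\mathrm{KL}(\mathbf P\|\mathbf Q)\le\gamma^rT=k/256$.

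*Step 3: conclusion.* A union bound gives $\mathbf Q\{\tau\le T'\}\le Te^{-k/32}\le e^{-k/64}$. By data processing,
$$\mathbf P\{\tau\le T'\}\le\frac{k/256+\log2}{k/64}\le\frac12.$$
Thus $\mathcal E\ge\gamma T/32\gtrsim d^{1/r}T^{1-1/r}$. This proves the last two assertions of Theorem 3. □

### B.6 USERS WHO SAVE AND SPEND

For fixed $d$ and large $T$, the platform can try every $\sigma$, and the preceding union bound fails. Users can instead save their gains and spend them later. Define their *credit* as $B_t=R-\sum_{s\le t}\ell_s$, and let $N=\lfloor T/3\rfloor$. Each of the following stages keeps the credit nonnegative on every path.

**Lemma 2 (Spending).** *Starting with credit $B$, users can force $\sum e_t\ge\frac12\min\{N/4,\sqrt{BN}\}$ over the next $N$ rounds.*

*Proof.* Let $v=\min\{1/4,\sqrt{B/N}\}$. Take $(v,0)$ if $0\le x_t\le v$, and otherwise play $0$. Each round costs at most $v^2\le B/N$. When $0\le x_t\le v$, the exposure is $v(\frac34-x_t)\ge v/2$. By (8), $e_t\ge v/2$ in all cases. □

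**Lemma 3 (Earning).** *Let $2\alpha k\le n\le N$, $\rho=\sqrt{\alpha k/(2n)}$, and $\eta\in\{0,\rho\}$. Suppose the platform has no labels. Users can act in the first $n$ rounds so that $I(\sigma;H_n)\le\alpha k$ and, if $\mathcal E\le n/32$,*
$$\Pr\{B_n\ge\rho n/16\}\ge1/8.$$

*Proof.* Play $\rho$ if $x_t^++\kappa_t\le1/4$, and otherwise play $0$. By (7),
$$-\ell_t\ge G_t:=\rho(\tfrac14-x_t^+-\kappa_t)^+\in[0,\rho/2].$$

Compare the arrival law (6) with the law having $q=\mathbf 1\{x_t<0\}$ and $m=\eta=0$. The latter depends only on $H_{t-1}$. Their $\chi^2$ divergence is $(m-\eta)^2/4$ if $x_t<0$, and $m^2+(m-\eta)^2/2$ otherwise. Both are at most $2\rho^2$. The chain rule yields $I(\sigma;H_n)\le2n\rho^2=\alpha k$.

By (8) and (9), $\mathbb E\sum_{t\le n}G_t\ge\rho(n/4-2\mathcal E-n/128)\ge\rho n/8$. The sum is at most $\rho n/2$, so it reaches $\rho n/16$ with probability at least $1/8$. □

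The third stage is possible only without a reference. Users draw on a small credit to make the traffic independent of $\sigma$, and meanwhile earn a much larger credit.

**Lemma 4 (Masking).** *Suppose the platform sees only traffic, $\eta>0$, and $n\le N$. Suppose also that $I(\sigma;H_n)\le\alpha k$ and that $A=\{B_n\ge b\}$ has probability at least $1/8$, where $b>0$. Users can act in the next $N$ rounds so that, if $\mathcal E\le b/(64\eta)$,*
$$\Pr\{B_{n+N}\ge\eta N/256\}\ge1/256.$$

*Proof. Step 1: the strategy.* Let $A_t=A\cap\{2\eta\sum_{n<s\le t}x_s^+\le b\}$. Play $\eta$ on $A_t$ and $0$ elsewhere. By (7), the credit stays nonnegative.

On $A\setminus A_t$, (8) gives $\sum_se_s>b/(4\eta)$. By Markov's inequality, this has probability at most $1/16$. Hence $\Pr(A_t)\ge1/16$.

*Step 2: masked rounds reveal nothing.* Starting from $H_n$, consider an auxiliary run in which users play $\eta$ in every round. By (6), its arrival laws depend on $x_t$ but not on $\sigma$. It can therefore be generated from $H_n$ and independent noise.

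Couple the real run to the auxiliary run for as long as $A_t$ holds. The rule $\varphi_t\mathbf 1_{A_t}$ is then a function of $H_n$, $\mathbf 1_A$, and that noise. Its mutual information with $\sigma$ is at most $\alpha k+\log2\le2\alpha k$. By (9), $\mathbb E[\kappa_t\mathbf 1_{A_t}]\le1/128$.

*Step 3: the resulting credit.* Put $Z=\eta\sum_{t=n+1}^{n+N}\mathbf 1_{A_t}(\frac14-\kappa_t)$. By (7) and the definition of $A_t$,
$$B_{n+N}\ge B_n-\eta\sum_{t=n+1}^{n+N}\mathbf 1_{A_t}x_t^++Z\ge Z.$$
Steps 1 and 2 give $\mathbb EZ\ge\eta N(\frac1{64}-\frac1{128})=\eta N/128$. Since $Z\le\eta N$, the claim follows. □

*Remaining bounds of Theorem 3.* Stages are run consecutively and take at most $3N\le T$ rounds. By Lemma 2 and $e_t\ge0$, holding credit $b'\le T$ with constant probability forces $\mathcal E\gtrsim\sqrt{b'T}$.

1. **Any feedback.** Take $\eta=0$ and spend the initial credit $R$. This gives $\mathcal E\gtrsim\sqrt{RT}$.

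2. **Reference.** Take $\eta=0$, earn for $n=N$ rounds, and spend. Either $\mathcal E>N/32$, or the credit reaches $\rho N/16\asymp\sqrt{dT}$ with probability at least $1/8$. In both cases, $\mathcal E\gtrsim d^{1/4}T^{3/4}$.

3. **Traffic, the $R$-term.** For $R>0$, take $n=0$, $b=R$, and $\eta=\frac12(R/T)^{2/3}$. Mask and then spend. This gives
$$\mathcal E\gtrsim\min\{R/\eta,\ T\sqrt\eta\}\asymp R^{1/3}T^{2/3}.$$

4. **Traffic, the $d$-term.** Take $n=\lfloor d^{1/5}T^{4/5}/3\rfloor$, which lies in $[2\alpha k,N]$. Set $\eta=\rho$ and $b=\rho n/16$. Earn, mask, and spend. If $\mathcal E\le n/1024$, both Lemma 3 and Lemma 4 apply. Hence
$$\mathcal E\gtrsim\min\{n,\ T\sqrt\rho\}\asymp d^{1/5}T^{4/5}.$$

A maximum of two terms is at least half their sum, which completes the proof. □

**External regret.** If benefits may vary over time, these lower bounds also hold for users with small external regret. Duplicate each of the two extreme modes. Lower one copy's benefit to $-1$ in odd rounds and the other's in even rounds. The strategies above remain available, and the same rules deter. Every fixed mode now has cumulative payoff at most $1/2$, so external regret is at most $R+1/2$.

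### B.7 AGGREGATE FEEDBACK

*Proof of Theorem 5. Step 1: the instance.* Let $P$ be uniform on $\{\pm1\}^K$. Let $\mathcal F$ consist of the constants and the rules $f_j(w)=\mathbf 1\{w_j=1\}$. Draw $J\in[K]$ uniformly. The only active mode has law $\mu=P(\cdot\mid w_J=1)$ and benefit $1/2$. The rule $f_J/2$ deters, so $L^\star\le1/4$.

Write $u_t=P\varphi_t$ and $\kappa_{t,j}=\mathbb E_{w\sim P}[w_j\varphi_t(w)]$. Then $\mu\varphi_t=u_t+\kappa_{t,J}\le2u_t$. Bessel's inequality gives $\sum_j\kappa_{t,j}^2\le1/4$.

Users set $q_t=1$ if $u_t\le3/8$ and $\mu\varphi_t\le1/2$, and set $q_t=0$ otherwise. Thus $\ell_t\le0$ and $L_t\ge1/4$ always. When $\kappa_{t,J}\le1/8$, users are active exactly if $u_t\le3/8$, and $L_t\ge3/8$.

*Step 2: coupling.* In a comparison run, users are active exactly if $u_t\le3/8$, and their windows are routed with probability $u_t$. This run is independent of $J$, so in it $\mathbb E|\kappa_{t,J}|\le1/(2\sqrt K)$.

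Couple the two runs maximally in each round. Declare failure when $\kappa_{t,J}>1/8$ or the observations differ. The probability of first failing in round $t$ is at most
$$\Pr\{\kappa_{t,J}>1/8\}+\mathbb E|\kappa_{t,J}|\le9/(2\sqrt K),$$
computed in the comparison run. For $T\le\sqrt K/9$, no failure occurs with probability at least $1/2$. On that event every round has excess loss at least $1/8$, and elsewhere the excess is nonnegative. □

### B.8 HETEROGENEOUS INTERACTING USERS

In the model of Anonymous (2027), the strategic share is $p$, and user $i$ has weight $\omega_i$ and external regret $R_i(T)$. Mode $j$ of user $i$ has law $\mu_{ij}$. Its loss $\ell_{ij,t}$ is $\lambda_i\mu_{ij}\varphi_t$ minus a benefit, which may depend on other users and is at most $\bar a_{ij}$. False routing and exposure have weights $(1-p)C_{\rm FP}$ and $pC_{\rm FN}$. For analysis scales $\delta_i>0$, the surrogate objective is
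$$U(f)=(1-p)C_{\rm FP}Pf+pC_{\rm FN}\sum_i\frac{\omega_i}{\delta_i}\varepsilon_i(f),\qquad \varepsilon_i(f)=\max_j\big[\bar a_{ij}+\delta_i-(\lambda_i+\delta_i)\mu_{ij}f\big]^+.$$

**Corollary 1.** *Let $\delta_i=\lambda_i/(c-1)$ for some $c>1$. Given samples from $P$ and one unlabeled arrival per round, a controller that does not know the users' payoffs achieves*
$$\frac1T\,\mathbb E\sum_tL_t\le\inf_{f\in\mathrm{conv}\,\mathcal F}U(f)+C\sqrt{\frac dT}+\frac{pC_{\rm FN}}T\sum_i\frac{\omega_i}{\delta_i}\mathbb ER_i(T),$$
*where $C$ depends only on $c$, $p$, $C_{\rm FP}$, and $C_{\rm FN}$.*

*Proof.* By the definition of $\varepsilon_i$, every active mode satisfies
$$1-\mu_{ij}\varphi_t\le\frac{\ell_{ij,t}+\varepsilon_i(f)}{\delta_i}+c\,\mu_{ij}(f-\varphi_t).$$
Average over users and modes, and sum over rounds. Comparison with the safe mode bounds user $i$'s cumulative loss by $R_i(T)$. What remains is the regret of $(\varphi_t)$ for the gains
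$$cC_{\rm FN}\big[\mathbb E_t\psi(z_t)-\vartheta P\psi\big],\qquad \vartheta=(1-p)\Big(1+\frac{C_{\rm FP}}{cC_{\rm FN}}\Big).$$
Keep each arrival with probability $1/\max\{1,\vartheta\}$, and otherwise replace it by $\varnothing$. Deploy the rules of Lemma 1 with $\theta=\min\{1,\vartheta\}$. The remaining regret is then at most $C\sqrt{dT}$. □
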